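# Global Least-Squares Fitting of Multivariate Gaussians: A Sharp Optimality Certificate and an Efficient Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** Fitting a Gaussian of unknown amplitude, center and covariance is a nonconvex problem, and the least-squares solvers used in imaging are at best known to reach a critical point. This paper treats the global problem for data $y\in \mathrm L^2(\mathbb R^Q)$ of arbitrary shape and sign. We first prove that a critical point with positive amplitude which explains at least $6/7$ of the energy of $y$ is the unique global minimizer. The constant is optimal in every dimension. We then introduce a randomized algorithm, **GROW**, which uses the norm of $y$, its point values, and samples from the density proportional to $y^2$. It competes with all Gaussians whose widths lie in a prescribed range of ratio $\Lambda$. With probability $0.99$, it attains the optimal squared residual up to a factor $1+\varepsilon$ and a term $\delta\|y\|^2$, in $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(Q,\log\Lambda,\log(1/\delta))$ real operations. The cost is also polynomial in $1/\varepsilon$ when the best fit exceeds the $6/7$ threshold by a fixed margin and the spread of $y^2$ obeys the same upper bound as the widths. In general such a dependence is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Voxel data with an unknown background and a bounded amplitude are covered up to an explicit discretization error.

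**Keywords** Gaussian fitting · Global optimization · Optimality certificate · Stochastic localization · Matching pursuit · PSF identification

## 1 Introduction

The point spread function (PSF) of a microscope is commonly summarized by the Gaussian that best matches the image of a small bead [7,21]. The data take the form
$$(\forall u\in\mathbb R^Q)\qquad y(u)=a+b\,g(u)+v(u),\tag{1.1}$$
where $a$ is a background, $b\ge0$ an amplitude, and $g$ a Gaussian shape. The term $v$ contains both the noise and the gap between the true PSF and the model, so little can be assumed about it.

Fitting methods in imaging either apply a local solver to the least-squares cost [14], or regress $\log y$ on a quadratic polynomial [5]. The second approach is convex, but it changes the criterion and needs positive data without background. Chouzenoux, Lau, Lefort and Pesquet [7] asked for a method which works in any dimension, tolerates background and model mismatch, and comes with guarantees. Their algorithm FIGARO converges to a critical point of a hybrid cost when its iterates are bounded. Two questions remain. How can one tell that a computed fit is the best one? Can the best fit be found without a grid search over the $Q(Q+3)/2$ shape parameters, whose cost is exponential in $Q^2$?

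Global results exist in three neighboring settings. Under convexity assumptions on the data, Gaussian integrals have hidden concavity properties [8,20], but noise destroys these assumptions. Robust statistics recovers a Gaussian from corrupted samples [10,15], with an error controlled by the corruption level rather than a near-optimal residual. The closest results concern quantum states. Bakshi et al. [2] find the product state nearest to an $n$-qubit state in time $n^{\mathrm{poly}(1/\varepsilon)}$. They give a faster method above fidelity $5/6$ and prove a hardness result. Arulandu et al. [1] study the corresponding problem for bosonic Gaussian states. These methods measure copies of a quantum state, a resource which the values of an image do not provide.

This paper answers both questions for the least-squares cost on $\mathbb R^Q$.

- Every critical point with positive amplitude and squared residual at most $\|y\|^2/7$ is the unique global minimizer (Theorem 2.1). No larger constant works (Proposition 5).
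- Given $\|y\|$, values of $y$ and samples from $y^2$, the best fit within a prescribed range of widths can be approximated to any fixed accuracy in time polynomial in $Q$. The degree of the polynomial does not depend on the accuracy, and no initialization is needed (Theorem 4.1).

The main obstacle is that, in high dimension, a generic Gaussian is almost orthogonal to the data and gives no usable search direction. We therefore multiply the data by a very narrow random window, for which the answer is known, and open the window slowly. With a probability independent of $Q$, the windowed optimal Gaussian remains a good fit to the windowed data at all scales at once. It can then be tracked.

Several ingredients come from earlier work. The windows are Eldan's stochastic localization [12] run backwards, used as a continuation method in the spirit of [3]. Tracking a short list of candidates through a sequence of reduced problems is the strategy of [2]. Our lists are built by matching pursuit [16]. Our local search enumerates a subspace of bounded dimension and minimizes a convex normalizing term in the other directions, a plan which appears in [1]. We find this subspace from smoothed gradients, as in [11]. That curvature bounds give optimality tests is classical [6,9,13]. The contribution here is the exact global constant for Gaussians.

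Section 2 formulates the problem and proves the certificate. Section 3 describes **GROW**, and Section 4 analyzes it. Section 5 constructs data showing the limits of both results. Section 6 treats voxel data with a background, and Section 7 concludes.

## 2 Variational Formulation

### 2.1 Cost Function

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathrm L^2(\mathbb R^Q)$, and $|\cdot|$ for Euclidean and Frobenius norms. An *atom* is the square root of the density of a nondegenerate normal law $\mathcal N(\mu,\Sigma)$. Atoms have norm one, and each Gaussian shape is a positive multiple of exactly one atom. Let $\mathcal G$ be the set of atoms. For $\Lambda\ge2$, let $\mathcal G_\Lambda$ be the subset where $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$, the center being free.

Until Section 6 the background is zero, and we normalize $\|y\|=1$. The cost is
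$$(\forall b\ge0)(\forall g\in\mathcal G)\qquad J(b,g)=\|y-bg\|^2=1-\langle y,g\rangle^2+(b-\langle y,g\rangle)^2.\tag{2.1}$$
Its minimum over $[0,+\infty)\times\mathcal G_\Lambda$ is
$$J^*=1-\rho^2,\qquad \rho=\max\Big(0,\sup_{g\in\mathcal G_\Lambda}\langle y,g\rangle\Big).$$
If $\rho>0$ the supremum is attained, since atoms of $\mathcal G_\Lambda$ tend weakly to zero as $|\mu|\to\infty$.

*Remark 1* We do not use the discrete hybrid cost [7, (2.4)], because it has no global minimizer. It tends to $-\infty$ when the auxiliary density sits on one voxel, the mean is placed there, and the precision matrix tends to infinity.

### 2.2 Coordinates Around an Atom

Fix $h\in\mathcal G$. Affine changes of variables, with their Jacobian factors, act unitarily and preserve $\mathcal G$. We may thus assume that $h^2=\gamma$, the standard normal density. Let $\mathcal E=\mathbb R^Q\times\mathcal S_Q$, where $\mathcal S_Q$ is the space of symmetric matrices, and set
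$$H(x)=\big(x,\ (xx^\top-I)/\sqrt2\big)\in\mathcal E .$$
The map $v\mapsto (v\cdot H)h$ is an isometry from $\mathcal E$ onto a subspace $T_h$ orthogonal to $h$. Each $r\in\mathrm L^2$ has the orthogonal decomposition
$$r=c\,h+(d\cdot H)h+r^\perp,\qquad c=\langle r,h\rangle,\quad d=\int rhH .\tag{2.2}$$

Let $\Theta=\{\theta=(\alpha,Z)\in\mathcal E: -I\prec Z\prec I\}$, and let $\pi_\theta$ be the density of $\mathcal N(\alpha,I+Z)$. For an atom $g$, the product $gh$ is proportional to a normal density with precision $(I+\Sigma^{-1})/2$. Hence $\mathcal G$ is parametrized bijectively by
$$g_\theta=\kappa(\theta)\,\frac{\pi_\theta}{h},\qquad \kappa(\theta)=\langle g_\theta,h\rangle=e^{-L(\theta)/2},\qquad\theta\in\Theta,\tag{2.3}$$
where a Gaussian integral gives
$$L(\theta)=\log\int\frac{\pi_\theta^2}{\gamma}=-\frac12\log\det(I-Z)-\frac12\log\det(I+Z)+\alpha^\top(I-Z)^{-1}\alpha .\tag{2.4}$$
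Each term of $L$ is convex, and $L(\theta)\ge|\theta|^2/2$. Differentiating (2.3) at $0$ shows that $T_h$ is the tangent space of $\mathcal G$ at $h$. For an atom, (2.2) reads
$$g_\theta=\kappa h+\kappa\,(m\cdot H)h+g_\theta^\perp,\qquad m=m(\theta)=\big(\alpha,\ (Z+\alpha\alpha^\top)/\sqrt2\big).\tag{2.5}$$

**Lemma 1** *For every $\theta\in\Theta$,*
$$|m|^2\ge\frac{1-\kappa^4}{2}\qquad\text{and}\qquad\|g_\theta^\perp\|\le\sqrt6\,(1-\kappa).$$
*The second inequality is strict if $\theta\neq0$.*

*Proof* After a rotation, $Z=\mathrm{Diag}(z_1,\dots,z_Q)$. Put $\ell_q=-\frac12\log(1-z_q^2)$ and $u_q=\alpha_q^2/(1-z_q)$, so that $L=\sum_q(\ell_q+u_q)$. The function $\psi(\ell)=(1-e^{-2\ell})/2$ is concave and vanishes at $0$, so it is subadditive on $[0,+\infty)$. Dropping the term $|\alpha|^4/2$ from $|m|^2$, we get
$$|m|^2\ge\sum_q\Big(\frac{z_q^2}2+\alpha_q^2(1+z_q)\Big)=\sum_q\big(\psi(\ell_q)+\psi'(\ell_q)u_q\big)\ge\sum_q\psi(\ell_q+u_q)\ge\psi(L).$$
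This is the first inequality. It implies
$$\|g_\theta^\perp\|^2=1-\kappa^2-\kappa^2|m|^2\le(1-\kappa)^2(1+\kappa)^2\Big(1+\frac{\kappa^2}2\Big).$$
The product of the last two factors is less than $6$ when $\kappa<1$. □

### 2.3 A Certificate of Global Optimality

Set $c_*=\sqrt{6/7}=0.9258\ldots$

**Theorem 2.1** *Let $Q\ge1$ and let $y\in\mathrm L^2(\mathbb R^Q)$ have norm one.*

*(i) If $(b,h)$ is a critical point of $J$ with $b>0$ and $J(b,h)\le1/7$, then it is the unique global minimizer of $J$ on $[0,+\infty)\times\mathcal G$.*

*(ii) Let $h$ be any atom, and let $(c,d)$ be the coefficients of $y$ in (2.2). If $c>c_*$, then*
$$\sup_{g\in\mathcal G}\langle y,g\rangle\le c+\frac{|d|^2}{14(c-c_*)}.\tag{2.6}$$

*Proof* Put $s=\|y^\perp\|$. By (2.5),
$$\langle y,g_\theta\rangle=\kappa c+\kappa\,d\cdot m+\langle y^\perp,g_\theta^\perp\rangle.\tag{2.7}$$
We have $\|g_\theta-h\|^2=2(1-\kappa)\ge1-\kappa^2\ge\kappa^2|m|^2$. Lemma 1 therefore gives
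$$\langle y,g_\theta\rangle\le c+|d|\,\|g_\theta-h\|-\tfrac12(c-\sqrt6\,s)\|g_\theta-h\|^2,\tag{2.8}$$
with strict inequality if $s>0$ and $\theta\ne0$. The convex function $c\mapsto c-\sqrt{6(1-c^2)}$ vanishes at $c_*$ with slope $7$. Thus $c-\sqrt6\,s\ge7(c-c_*)$, and maximizing (2.8) over $\|g_\theta-h\|$ proves (ii).

In case (i), criticality means $b=c$ and $d=0$, and the bound on $J$ means $c\ge c_*$. Then (2.8) gives $\langle y,g\rangle<c$ for all atoms $g\neq h$, whether $s>0$ or $s=0$. The claim follows from (2.1). □

In signal processing terms, the test succeeds when the ratio of fitted energy to residual energy is at least $6$, or about $7.8$ dB. Part (ii) applies to an inexact solution from any solver, and needs only the moments of $yh$ up to order two.

## 3 GROW Minimization Algorithm

### 3.1 Proposed Algorithm

We count operations in exact real arithmetic. Elementary functions and standard random draws have unit cost, and symmetric eigendecompositions have polynomial cost.

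**Assumption 1** *We have $\|y\|=1$. Evaluating $y$ at a point, or drawing a sample from the density $y^2$, counts as one operation.*

For an image, both operations are available after linear-time preprocessing (Section 6). Algorithm 1 is called **GROW** (Gaussian fitting by Randomly Opening a Window). It maintains a finite list $\mathcal H$ of atoms. The absolute constant $C_0$ is fixed in Lemma 2.

---

**Algorithm 1** One run of GROW, with tolerance $\zeta\in(0,1/2]$

1. Set $t_0=32Q\Lambda\zeta^{-4}$, $\ \iota=\zeta^6/(C_0Q^2\log t_0)$, $\ t_k=(1-\iota)^kt_0$, and $K=\lceil2\iota^{-1}\log t_0\rceil$.
2. Draw $X\sim y^2$, then $\xi_0\sim\mathcal N(X,I/t_0)$, then $\xi_{k+1}\sim\mathcal N(\xi_k,\iota I/t_{k+1})$ for $0\le k<K$.
3. Let $w_k$ be the density of $\mathcal N(\xi_k,I/t_k)$. Set $\mathcal H=\{\sqrt{w_0}\}$.
4. **For** $k=0,\dots,K$, **do** $\mathcal H\leftarrow\mathrm{UPDATE}(y\sqrt{w_k},\mathcal H)$.
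5. Return $\mathcal H$.

---

Two update rules will be used. ASCENT moves a single atom by gradient steps, and suffices above the threshold of Theorem 2.1. PURSUIT handles the general case. The norm of $y\sqrt{w_k}$ is unknown, so neither rule may use it.

### 3.2 Construction of the Update Rules

In this subsection, $r\in\mathrm L^2$ is accessed only through its values. Each guarantee holds with probability at least $1-p$, where $p\in(0,1)$ is a parameter. Each cost includes an unstated factor $\mathrm{poly}(1/p)$.

**Proposition 1** *Given an atom $h$ and $\beta\in(0,1)$, one can estimate the coefficients in (2.2), in $\mathrm{poly}(Q,1/\beta)$ operations, so that*
$$|\widehat c-c|+|\widehat d-d|\le\beta\|r-ch\|.$$

*Proof* Let $\phi=r/h$ and $X'\sim\gamma$. Then $\phi(X')$ has mean $c$ and variance $\|r-ch\|^2$. Let $X''$ be independent of $X'$, with the density $\gamma_1$ of $\mathcal N(0,(1+1/Q)I)$. The vector
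$$\frac{\gamma(X'')}{\gamma_1(X'')}\big(\phi(X'')-\phi(X')\big)H(X'')$$
has mean $d$ and second moment at most $2\|r-ch\|^2\sup(|H|^2\gamma/\gamma_1)$. The supremum is $O(Q^2)$, because $|H(x)|^2=(|x|^4+Q)/2$ and $\gamma/\gamma_1\le\sqrt e\exp(-|x|^2/(2Q+2))$. Average independent copies and apply Chebyshev's inequality. □

An *ascent step* at $h$ computes these estimates and sets $v=\widehat d/(8\widehat c)=(\alpha,V)$. It replaces $h$ by $g_\theta$, where
$$\theta=(\alpha,\ \sqrt2\,V-\alpha\alpha^\top),\qquad\text{so that}\quad m(\theta)=v .$$
If $|v|\le1/2$, then $\theta\in\Theta$. If $\widehat c\le0$ or $|v|>1/2$, the step leaves $h$ unchanged. The rule $\mathrm{ASCENT}(\sigma,\beta,\delta)$ performs $\lceil2\sigma^{-1}\log(1/\delta)\rceil$ such steps, each in the coordinates of the current atom. It is invariant under positive scaling of $r$.

**Proposition 2** *Let $0<\beta\le\sigma\le1/100$, $\delta\in(0,1)$, $\|r\|=1$, and $\bar\rho=\sup_{g\in\mathcal G}\langle r,g\rangle$. If $\langle r,h\rangle\ge c_*+2\sigma$, then $\mathrm{ASCENT}(\sigma,\beta,\delta)$ returns an atom $h'$ with*
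$$\bar\rho-\langle r,h'\rangle\le\beta(1-\bar\rho)+\delta .$$
*Its cost is $\mathrm{poly}(Q,1/\beta,\log(1/\delta))$.*

*Proof* Consider a step from an atom with $c\ge c_*+\sigma$, and let $c^+$ be the new correlation. The step size $\lambda=1/(8\widehat c)$ lies in $[1/9,1/6]$, and $|v|\le1/2$. Lemma 1 gives $\kappa^4\ge1-2|v|^2\ge1/2$, hence $1-\kappa\le|v|^2$. By Cauchy–Schwarz, $c+|d|/2+\sqrt6\|r^\perp\|\le3$. So (2.7) and Lemma 1 yield
$$c^+-c\ge d\cdot v-3|v|^2\ge\frac\lambda2\big(|d|^2-|\widehat d-d|^2\big)\ge\frac{|d|^2}{18}-\frac{|\widehat d-d|^2}{12}.$$
Let $D=\bar\rho-c$. By (2.6), $|d|^2\ge14\sigma D$. Also
$$|\widehat d-d|^2\le\beta^2(1-c^2)\le2\sigma\beta(D+1-\bar\rho).$$
The new gap thus satisfies
$$D^+\le\Big(1-\frac\sigma2\Big)D+\frac\sigma2\,\beta(1-\bar\rho).$$
By induction, the gap after $j$ steps is at most $(1-\sigma/2)^jD_0+\beta(1-\bar\rho)$. This bound is at most $D_0+\sigma$, so the condition $c\ge c_*+\sigma$ holds at every step. □

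Below the threshold, local ascent may be trapped. We replace it by a search over a whole neighborhood.

**Definition 1** A list $\mathcal H$ *$\eta$-covers* an atom $g$ if $\langle g,h\rangle\ge\eta$ for some $h\in\mathcal H$.

**Proposition 3** *Let $\eta\in(0,1/2]$. There is a procedure $\mathrm{SEARCH}(r,\mathcal H,\eta)$, of cost $2^{\mathrm{poly}(1/\eta)}\mathrm{poly}(Q,\#\mathcal H)$, which returns an atom $g'$ such that*
$$\langle r,g'\rangle\ge\langle r,g\rangle-\eta\|r\|$$
*for every atom $g$ which is $\eta$-covered by $\mathcal H$ and satisfies $\langle r,g\rangle\ge\eta\|r\|$.*

*Proof* Suppose first that $\|r\|=1$. We generate candidates for each $h\in\mathcal H$, in the coordinates of Section 2.2. Set
$$\nu=\eta^4/64,\qquad\varrho=\sqrt{1-\nu},\qquad\chi=\eta^5/320,\qquad B=\chi^{-2/\nu}.$$
Let $\phi=r/h$ and $F(\theta)=\int\phi\,\pi_\theta$. Then $\|\phi\|_{\mathrm L^2(\gamma)}=1$ and $\langle r,g_\theta\rangle=\kappa(\theta)F(\theta)$.

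We work on the compact convex set $\Theta'=\{\theta:\kappa(\theta)\ge\eta/2\}$. On this set $|\theta|\le\sqrt{2L}\le2/\eta$. Moreover $\|Z\|_{\rm op}\le1-2\nu$, since $\kappa^4\le\det(I-Z^2)\le2(1-\|Z\|_{\rm op})$.

*Step 1: smoothing.* For $\theta\in\Theta'$, put $\widetilde\theta=(\alpha/\varrho,Z/\varrho^2)\in\Theta$. If $Y\sim\pi_{\widetilde\theta}$ and $G\sim\gamma$ are independent, then $\varrho Y+\sqrt\nu\,G\sim\pi_\theta$. For $|z|\le1-2\nu$,
$$\frac1{\varrho^2-z}\le\frac2{1-z},\qquad\frac{1-z^2}{1-z^2/\varrho^4}=1+\frac{z^2(1-\varrho^4)}{\varrho^4-z^2}\le1+2z^2 .$$
Applied to the eigenvalues of $Z$ in (2.4), these bounds give $L(\widetilde\theta)\le3L(\theta)$. By Cauchy–Schwarz,
$$(\forall f\in\mathrm L^2(\gamma))\qquad\Big|\int f\,\pi_{\widetilde\theta}\Big|\le8\eta^{-3}\|f\|_{\mathrm L^2(\gamma)}.\tag{3.1}$$

*Step 2: truncation.* Let $Tf(x)=\mathbb E f(\varrho x+\sqrt\nu\,G)$. Nelson's inequality [18] states that $\|Tf\|_{\mathrm L^2(\gamma)}\le\|f\|_{\mathrm L^{2-\nu}(\gamma)}$. Put $\phi_B=\phi\,1_{|\phi|\le B}$ and $F_B(\theta)=\int\phi_B\pi_\theta$. Since $\int|\phi-\phi_B|^{2-\nu}\gamma\le B^{-\nu}$, applying (3.1) to $T(\phi-\phi_B)$ gives
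$$|F-F_B|\le8\eta^{-3}\chi\quad\text{on }\Theta'.\tag{3.2}$$

*Step 3: dimension reduction.* For small $(a,V)\in\mathcal E$, the density $\pi_{\theta+(a,V)}$ is that of $\varrho Y$ plus an independent $\mathcal N(a,\nu I+V)$ vector. Differentiating the density of the latter gives $\nabla F_B(\theta)=\int u\,\pi_{\widetilde\theta}$, where
$$u(x)=\mathbb E\big[\phi_B(\varrho x+\sqrt\nu\,G)\,W(G)\big],\qquad W(G)=\Big(\frac G{\sqrt\nu},\ \frac{GG^\top-I}{2\nu}\Big).$$
Bessel's inequality gives $|u|^2\le\nu^{-2}T(\phi_B^2)$. The positive semidefinite operator $M=\int(u\otimes u)\,\gamma$ on $\mathcal E$ therefore has trace at most $\nu^{-2}$. By (3.1),
$$(\forall\theta\in\Theta')(\forall v\in\mathcal E)\qquad|v\cdot\nabla F_B(\theta)|\le8\eta^{-3}\sqrt{v\cdot Mv}.\tag{3.3}$$
For independent standard normal vectors $G_0,G_1,G_2$,
$$M=\mathbb E\big[\phi_B(\varrho G_0+\sqrt\nu\,G_1)\,\phi_B(\varrho G_0+\sqrt\nu\,G_2)\,W(G_1)\otimes W(G_2)\big].$$
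By Chebyshev's inequality, a symmetrized average $\widehat M$ of $n=B^4\,\mathrm{poly}(Q,1/\eta,\#\mathcal H,1/p)$ copies satisfies $\|\widehat M-M\|_{\rm op}\le\chi^2$, except with probability $p/(2\#\mathcal H)$.

Let $U$ be the span of the $\lceil(\nu\chi)^{-2}\rceil$ leading eigenvectors of $\widehat M$, or all of $\mathcal E$ if its dimension is smaller. Let $P$ be the orthogonal projection onto $U$. By the trace bound and Weyl's inequality, the remaining eigenvalues of $\widehat M$ are at most $2\chi^2$. Thus $v\cdot Mv\le3\chi^2|v|^2$ on $U^\perp$, and
$$(\forall v\in\mathcal E)\qquad\sqrt{v\cdot Mv}\le|Pv|/\nu+2\chi|v| .$$
Integrating (3.3) along a segment and using (3.2), we obtain for $\theta,\theta'\in\Theta'$
$$|P(\theta-\theta')|\le2\nu\chi\quad\Longrightarrow\quad|F(\theta)-F(\theta')|\le8\eta^{-3}(4\chi+8\chi/\eta)\le\eta/4.\tag{3.4}$$

*Step 4: candidates.* Take a $(\nu\chi/2)$-net of the ball of radius $2/\eta$ in $U$, with $2^{\mathrm{poly}(1/\eta)}$ points. For each net point $w$, consider the convex problem
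$$\text{minimize }L(\theta')\quad\text{subject to}\quad\theta'\in\Theta',\quad|P\theta'-w|\le\nu\chi.\tag{3.5}$$
Suppose that $\kappa(\theta)\ge\eta$ and $\langle r,g_\theta\rangle\ge\eta$, and let $w$ be the net point nearest to $P\theta$. The gradient of $L$ is bounded by $\mathrm{poly}(Q,1/\eta)$ on $\Theta'$. The feasible set thus contains a ball of radius $1/\mathrm{poly}(Q,1/\eta)$ around $\theta$. It also lies in the ball of radius $2/\eta$, and has an explicit separation oracle.

Under these conditions, the ellipsoid method [4, Sect. 2.2] finds a feasible $\theta'$ with $L(\theta')\le L(\theta)+\eta/2$ in $\mathrm{poly}(Q,1/\eta)$ operations. We run it for this long at each net point and keep its feasible outputs. Since $F(\theta)\ge\eta$, (3.4) gives
$$\langle r,g_{\theta'}\rangle\ge(1-\eta/4)\,\kappa(\theta)\big(F(\theta)-\eta/4\big)\ge\langle r,g_\theta\rangle-\eta/2 .$$
Pool all candidates together with $\mathcal H$. Estimate their correlations with $r$ within $\eta/4$ by Proposition 1, and return the best. This loses at most another $\eta/2$.

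*Step 5: unknown norm.* The norm of $r$ enters the procedure only through the truncation level $B\|r\|$. This level decides which of the $2n$ sampled values of $\phi$ are set to zero, and there are at most $2n+1$ possibilities. We try them all and pool the candidates before the final selection. □

The atom returned by SEARCH need not be near the atom we wish to track. Subtracting it from the data and searching again resolves this difficulty. For $\tau\in(0,1)$, put $\eta=\tau^3/50$, $n_\tau=\lceil8/\tau^2\rceil$ and $r_0=r$. The rule $\mathrm{PURSUIT}(\tau)$ computes
$$h_j=\mathrm{SEARCH}(r_{j-1},\mathcal H,\eta),\qquad r_j=r_{j-1}-b_jh_j\qquad(1\le j\le n_\tau),$$
where $b_j$ estimates $c_j=\langle r_{j-1},h_j\rangle$ within $\tau\|r_{j-1}\|/8$. It returns $\{h_1,\dots,h_{n_\tau}\}$.

**Proposition 4** *If $r\ne0$, $\mathcal H$ $\eta$-covers $g$, and $\langle r,g\rangle\ge\tau\|r\|$, then the output of $\mathrm{PURSUIT}(\tau)$ $2\eta$-covers $g$. The cost is $2^{\mathrm{poly}(1/\tau)}\mathrm{poly}(Q,\#\mathcal H)$.*

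*Proof* Normalize $\|r\|=1$. As long as $\|r_{j-1}\|\le1$ and $\langle r_{j-1},g\rangle\ge\tau/2$, Proposition 3 gives $c_j\ge3\tau/8$. Then $0<b_j\le9/8$ and
$$\|r_j\|^2=\|r_{j-1}\|^2-c_j^2+(b_j-c_j)^2\le\|r_{j-1}\|^2-\tau^2/8 .$$
Hence there is a first index $l\le n_\tau$ with $\langle r_l,g\rangle<\tau/2$. For this index,
$$\frac\tau2<\sum_{j\le l}b_j\langle h_j,g\rangle\le\frac{81}{8\tau^2}\max_j\langle h_j,g\rangle .$$
The maximum thus exceeds $4\tau^3/81>2\eta$. □

## 4 Convergence Analysis

### 4.1 Preliminaries

For $f\in\mathrm L^2$ of norm one, define
$$f_k=\frac{f\sqrt{w_k}}{\|f\sqrt{w_k}\|}\quad(0\le k\le K),\qquad f_{K+1}=f .$$
If $f$ is an atom, so is each $f_k$. Let $\mathbb P_f$ be the law of step 2 of Algorithm 1 when $X$ is drawn from $f^2$. Given $X$, the point $\xi_k$ has law $\mathcal N(X,I/t_k)$. By Bayes' rule and the Markov property, $f_k^2$ is the conditional density of $X$ given $(\xi_k,\dots,\xi_K)$.

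The first lemma shows that windowed functions move slowly, whatever their regularity.

**Lemma 2** *There is an absolute constant $C_0$ with the following property. Suppose that the density $f^2$ has covariance at most $\Lambda I$. Then, outside an event of $\mathbb P_f$-probability at most $\zeta^2/16$,*
$$\|f_{k+1}-f_k\|\le\zeta\qquad(0\le k\le K),$$
*and also $\|f_0-\sqrt{w_0}\|\le\zeta$ if $f\in\mathcal G_\Lambda$.*

*Proof* For $k<K$, the function $f_{k+1}$ is the normalization of $f_ke^\ell$, where
$$\ell(u)=\tfrac14\big(t_k|u-\xi_k|^2-t_{k+1}|u-\xi_{k+1}|^2\big).$$
Hence $\|f_{k+1}-f_k\|\le2\|f_k(e^\ell-1)\|$. By the conditional Jensen inequality,
$$\mathbb E\|f_{k+1}-f_k\|^4\le16\,\mathbb E\big(e^{\ell(X)}-1\big)^4 .$$
The vectors $N_k=\sqrt{t_k}(\xi_k-X)$ and $N_{k+1}$ are jointly normal and standard, with correlation $\sqrt{1-\iota}$. Their sum and difference are independent. So $\ell(X)=(|N_k|^2-|N_{k+1}|^2)/4$ has the law of $\frac12\sqrt\iota\,G\cdot G'$, for independent standard normal vectors $G,G'$. If $Q\iota\le1/32$, it follows that
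$$\mathbb E\,\ell(X)^8=O(Q^4\iota^4),\qquad\mathbb E\,e^{\pm8\ell(X)}=(1-16\iota)^{-Q/2}\le2 .$$
Using $|e^\ell-1|\le|\ell|e^{|\ell|}$ and Cauchy–Schwarz, we get $\mathbb E\|f_{k+1}-f_k\|^4=O(Q^2\iota^2)$. The probability that one of these $K$ increments exceeds $\zeta$ is
$$O(KQ^2\iota^2\zeta^{-4})=O(\zeta^2/C_0).$$
We choose $C_0\ge32$ so that this is at most $\zeta^2/32$.

For the two ends of the path, we use the inequality $\|\sqrt{q}-\sqrt{q'}\|^2\le\mathcal{KL}(q\,\|\,q')$ between densities. The functions $f_K$ and $f$ have the same sign. So $\mathbb E\|f_K-f\|^2$ is at most the mutual information of $X$ and $\xi_K$, which is at most
$$\mathbb E\,\mathcal{KL}\big(\mathcal N(X,I/t_K)\,\|\,\mathcal N(\mathbb EX,I/t_K)\big)\le\frac{Q\Lambda t_K}2\le\frac{Q\Lambda}{2t_0}=\frac{\zeta^4}{64}.$$
If $f\in\mathcal G_\Lambda$, then $\mathbb E\,\mathcal{KL}(f_0^2\,\|\,w_0)$ is the differential entropy of $\xi_0$ minus that of $X$. It equals
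$$\frac12\log\det(I+\Sigma^{-1}/t_0)\le\frac{Q\Lambda}{2t_0}=\frac{\zeta^4}{64}.$$
By Markov's inequality, each end fails with probability at most $\zeta^2/64$. □

For the target atom $g$, Lemma 2 concerns $\mathbb P_g$, whereas the algorithm runs under $\mathbb P_y$. The next lemma transfers the estimate and controls the correlation along the whole path.

**Lemma 3** *Let $g\in\mathcal G_\Lambda$ satisfy $\langle y,g\rangle>\zeta$. With $\mathbb P_y$-probability at least $\zeta^2/4$, the following hold for all $0\le k\le K$:*

*(a) $\langle y_k,g_k\rangle\ge\langle y,g\rangle-\zeta$;*

*(b) $\|g_0-\sqrt{w_0}\|\le\zeta$ and $\|g_{k+1}-g_k\|\le\zeta$;*

*(c) $\|y_{k+1}-y_k\|\le\zeta$, provided that $y^2$ has covariance at most $\Lambda I$.*

*Proof* Given $X=u$, the density of $(\xi_k,\dots,\xi_K)$ is $w_k(u)\,q_k$, where $q_k$ is a product of transition densities which does not involve $u$. Its density under $\mathbb P_f$ is therefore $p_{f,k}=q_k\int f^2w_k$.

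Define a signed measure $\mathbb S$ on paths by integrating their conditional law against $y(u)g(u)\,\mathrm du$. Its total mass is $\langle y,g\rangle$. Its marginal on $(\xi_k,\dots,\xi_K)$ has density
$$q_k\int yg\,w_k=\langle y_k,g_k\rangle\sqrt{p_{y,k}\,p_{g,k}}.\tag{4.1}$$
Taking $k=0$ shows that $|\mathbb S(A)|\le\sqrt{\mathbb P_y(A)\mathbb P_g(A)}$ for every event $A$ depending on the path.

Put $c=\langle y,g\rangle-\zeta>0$. Let $A_k$ be the event that $k$ is the largest index in $\{0,\dots,K\}$ with $\langle y_k,g_k\rangle<c$. These events are disjoint, and $A_k$ depends only on $(\xi_k,\dots,\xi_K)$. By (4.1) and Cauchy–Schwarz,
$$\sum_k\mathbb S(A_k)\le c\sum_k\sqrt{\mathbb P_y(A_k)\mathbb P_g(A_k)}\le c .$$
On the complement of their union, (a) holds. Partition this complement into the event $E$ where all conclusions hold, an event $E_g$ where (b) fails, and an event $E_y$ where only (c) fails. The last one is empty if (c) is not asserted. Lemma 2 bounds both $\mathbb P_g(E_g)$ and $\mathbb P_y(E_y)$ by $\zeta^2/16$. Summing the masses of all these events gives
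$$c+\zeta\le c+\sqrt{\mathbb P_y(E)}+\zeta/4+\zeta/4 .$$
Thus $\mathbb P_y(E)\ge\zeta^2/4$. □

### 4.2 Convergence Theorem

**Theorem 4.1** *Suppose that Assumption 1 holds. Let $\Lambda\ge2$ and $\varepsilon,\delta\in(0,1/2]$.*

*(i) There is a randomized algorithm which returns $\widehat b\in[0,1]$ and $\widehat g\in\mathcal G$ such that, with probability at least $0.99$,*
$$\|y-\widehat b\,\widehat g\|^2\le(1+\varepsilon)\min_{b\ge0,\ g\in\mathcal G_\Lambda}\|y-bg\|^2+\delta .\tag{4.2}$$
*It uses $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(Q,\log\Lambda,\log(1/\delta))$ operations.*

*(ii) Suppose also that $y^2$ has covariance at most $\Lambda I$, and that $J^*\le1/7-\omega$ for a given $\omega>0$. Then the same guarantee is obtained in $\mathrm{poly}(Q,\log\Lambda,1/\omega,1/\varepsilon,\log(1/\delta))$ operations.*

*Proof* In both cases we perform $\lceil24/\zeta^2\rceil$ independent runs of Algorithm 1. When Lemma 3 applies to a maximizer $g\in\mathcal G_\Lambda$, at least one run satisfies its conclusions, except with probability $e^{-6}<1/400$. Call such a run *good*.

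The number of calls to the procedures of Section 3.2 has a deterministic bound which does not depend on $p$. We choose $p$ so that their guarantees all hold with probability at least $1-1/200$. The stated costs then follow from Propositions 1–4, since $K=\mathrm{poly}(Q,\log\Lambda,1/\zeta)$.

We first describe two final operations, for parameters $\sigma\le1/100$ and $\beta=\sigma\varepsilon$.

*Amplitude.* Once $\widehat g$ is chosen, estimate $c=\langle y,\widehat g\rangle$ by Proposition 1, and let $\widehat b$ be the projection of $\widehat c$ onto $[0,1]$. With $c_+=\max(c,0)$, (2.1) gives
$$J(\widehat b,\widehat g)\le(1+\beta^2)(1-c_+^2).\tag{4.3}$$

*Refinement.* Suppose that an atom $h$ satisfies $\langle y,h\rangle\ge c_*+2\sigma$. Let $\widehat g$ be the result of $\mathrm{ASCENT}(\sigma,\beta,\delta/4)$ on $(y,h)$. By Proposition 2, and since $\bar\rho\ge\rho$,
$$1-c_+^2\le1-\bar\rho^{\,2}+2(\bar\rho-c)\le(1+2\beta)J^*+\delta/2 .$$
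Together with (4.3), this gives (4.2).

(i) Take $\tau=\varepsilon/200$, $\zeta=\eta=\tau^3/50$ and $\sigma=1/100$, and use $\mathrm{PURSUIT}(\tau)$ as the update rule. Suppose first that $\rho\ge2\tau$, and consider a good run. We claim that the list $\eta$-covers $g_k$ before update $k$. For $k=0$ this follows from (b). If it holds for $k$, then (a) gives $\langle y_k,g_k\rangle\ge\tau$, so the updated list $2\eta$-covers $g_k$ by Proposition 4. By (b), it then $\eta$-covers $g_{k+1}$. In particular, the final list $\eta$-covers $g_{K+1}=g$.

Apply SEARCH to $y$ and the union of all final lists. Its output $h$ satisfies $\langle y,h\rangle\ge\rho-\eta$. Consequently
$$\langle y,h\rangle_+\ge\rho-2\tau,\tag{4.4}$$
and this inequality is trivially true when $\rho<2\tau$.

Estimate $\langle y,h\rangle$ within $0.005$. If the estimate is at least $0.96$, then $\langle y,h\rangle\ge c_*+2\sigma$, and the refinement gives (4.2). Otherwise, take $\widehat g=h$. In that case (4.4) gives $\rho\le0.975$, so $J^*\ge0.049$ and
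$$1-c_+^2\le J^*+4\tau\le(1+\varepsilon/2)J^* .$$
Now (4.2) follows from (4.3).

(ii) Take $\zeta=\sigma=\omega/16$. Then $\sigma<1/100$ and $\rho\ge c_*+8\sigma$. Use $\mathrm{ASCENT}(\sigma,\sigma,\sigma)$ as the update rule, so that the list consists of one atom $h$. We claim that, in a good run, $\langle y_k,h\rangle\ge c_*+4\sigma$ before update $k$. For $k=0$ this follows from (a) and (b). If it holds for $k$, Proposition 2 and (a) show that the updated atom satisfies
$$\langle y_k,h\rangle\ge\langle y_k,g_k\rangle-2\sigma\ge c_*+5\sigma .$$
Then (c) proves the claim for $k+1$. A good run thus ends with $\langle y,h\rangle\ge c_*+4\sigma$.

Estimate the final correlations of all runs within $\sigma$, and select the best. The selected atom has correlation at least $c_*+2\sigma$, and the refinement gives (4.2). □

*Remark 2* If $y=bg+v$ with $b\ge0$ and $g\in\mathcal G_\Lambda$, then (4.2) implies $\|\widehat b\,\widehat g-bg\|\le(2+\varepsilon)\|v\|+\sqrt\delta$. This holds for any noise and model mismatch $v\in\mathrm L^2$.

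## 5 Worst-Case Synthetic Data

Throughout this section, $h=\sqrt\gamma$. We first show that the constant of Theorem 2.1 cannot be improved, even for smooth positive data and strict local minimizers.

**Proposition 5** *For every $Q\ge1$ and $\omega>0$, there is a smooth positive $y$ of norm one for which $J$ has a strict local minimizer $(b,h)$, with $b>0$ and $J(b,h)<1/7+\omega$, which is not global.*

*Proof* Let $\mathrm{He}_j$ be the monic Hermite polynomials for the standard normal law. For $a_4,a_6>0$, put
$$f(x)=h(x)\big(1+a_4\mathrm{He}_4(x_1)+a_6\mathrm{He}_6(x_1)\big),\qquad y=f/\|f\| .$$
Then $\|f\|^2=1+24a_4^2+720a_6^2$. Since $\mathrm{He}_4\ge-6$ and $\mathrm{He}_6$ is bounded below, $f$ is positive when $a_4\le1/12$ and $a_6$ is small. By (2.3) and (2.4),
$$\langle f,g_\theta\rangle=1-\tfrac12|\alpha|^2-\tfrac14|Z|^2+3a_4Z_{11}^2+O(|\theta|^3).$$
So $(1/\|f\|,h)$ is a strict local minimizer if $a_4<1/12$. Its cost is $1-\|f\|^{-2}$, which is less than $1/7+\omega$ for small $a_6$, uniformly in $a_4\le1/12$. Fix such an $a_6$.

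For $\alpha=0$ and $Z=\mathrm{Diag}(z,0,\dots,0)$,
$$\langle f,g_\theta\rangle=(1-z^2)^{1/4}\,(1+3a_4z^2+15a_6z^3).$$
When $a_4=1/12$, this equals $1+15a_6z^3+O(z^4)$, and exceeds $1$ for some $z>0$. It still does when $a_4$ is slightly smaller than $1/12$. The local minimizer is then not global. □

We next show that the dependence on $\varepsilon$ in Theorem 4.1(i) cannot be made polynomial. As in [2], the hardness comes from maximizing a polynomial on a sphere. Here time is measured on a Turing machine, which receives values and samples to any requested precision.

**Proposition 6** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm achieves (4.2) with probability $0.99$, for all data satisfying Assumption 1, in time $\mathrm{poly}(Q,1/\varepsilon,1/\delta)$. This holds already for $\Lambda=2$.*

*Proof* Consider a graph with $V$ vertices, $E\ge1$ edges and clique number $\varpi$. Following [19], introduce one variable for each vertex and each edge, and set
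$$R(s)=\sum_{\text{edges }\{i,j\}}s_i\,s_j\,s_{\{i,j\}} .$$
The Motzkin–Straus theorem [17] states that the maximum of $\sum_{\text{edges}}x_ix_j$ on the unit simplex is $(1-1/\varpi)/2$. Optimizing first over the edge variables, we find
$$R^*=\max_{|s|=1}R(s)=\sqrt{\tfrac2{27}(1-1/\varpi)} .$$

Let $Q=(V+E)n$, and split $x\in\mathbb R^Q$ into blocks $x_i\in\mathbb R^n$, one for each variable. Define
$$S_i(x)=\frac{|x_i|^2-n}{\sqrt{2n}},\qquad y=\frac{h\,R(S)}{\sqrt E}.$$
Under $\gamma$, the $S_i$ are independent and centered, with unit variance. Hence $\|y\|=1$. The function $y$ is easy to evaluate. Moreover $y^2\le32E(|x|^{12}+n^6)\gamma$. This bound has polynomial mass and is proportional to a mixture of two radial laws with chi-distributed radii. Rejection sampling from $y^2$ thus takes expected polynomial time.

Under $\pi_\theta$, the mean of $S_i$ is $s_i=(\mathrm{tr}\,Z_{ii}+|\alpha_i|^2)/\sqrt{2n}$, where subscripts denote blocks. Since $|\theta|^2\le2L$,
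$$|s|\le\sqrt L+L\sqrt{2/n}.$$
For distinct $i,j,k$, the covariance of $|x_i|^2$ and $|x_j|^2$ is $2|Z_{ij}|^2+4\alpha_i^\top Z_{ij}\alpha_j$. The joint cumulant of $|x_i|^2,|x_j|^2,|x_k|^2$ is
$$8\,\mathrm{tr}(Z_{ij}Z_{jk}Z_{ki})+8\sum_{\rm cyclic}\alpha_i^\top Z_{ij}Z_{jk}\alpha_k .$$
Both are $O(L)$, because $\|Z\|_{\rm op}<1$. Therefore $\int R(S)\pi_\theta=R(s)+O(E(1+L)^2/n)$. Uniformly in $\theta\in\Theta$,
$$\sqrt E\,\langle y,g_\theta\rangle\le R^*L^{3/2}e^{-L/2}+O(E/\sqrt n)\le R^*(3/e)^{3/2}+O(E/\sqrt n).$$

Conversely, let $s$ maximize $R$ on the sphere of radius $\sqrt3$. Take $\alpha=0$ and $Z$ block diagonal with $Z_{ii}=\sqrt{2/n}\,s_iI$. Then $L=3+O(1/n)$, so the bound is attained up to the error term. The covariance of $g_\theta^2$ is $(I+Z)(I-Z)^{-1}$, so $g_\theta\in\mathcal G_2$ for $n\ge54$. The optimal cost, over either $\mathcal G_2$ or $\mathcal G$, is thus
$$1-\frac{2(1-1/\varpi)}{e^3E}+O(E/\sqrt n).$$
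Different values of $\varpi$ give main terms at least $4e^{-3}V^{-4}$ apart. Take $n$ to be a large constant times $V^{12}$, and $\varepsilon=\delta=V^{-4}/50$. Estimating the cost of an output satisfying (4.2), by Proposition 1, then determines $\varpi$ in randomized polynomial time. □

## 6 Application to Voxel Data with Unknown Background

We return to model (1.1) in the setting of PSF calibration. A box $\Omega$ is divided into a regular grid of $N$ voxels, with sides $\Delta_1,\dots,\Delta_Q$ and volume $\Delta$. The data $(y_n)_{1\le n\le N}$ are any real numbers, not all equal. We shift and scale them so that $\sum_ny_n=0$ and $\Delta\sum_ny_n^2=1$. With $\bar g_n$ the average of $g$ over voxel $n$, the discrete cost is
$$J_{\rm d}(a,b,g)=\Delta\sum_{n=1}^N(y_n-a-b\,\bar g_n)^2 .$$
The discretization error of an atom is measured by
$$\mathrm{err}(g)=\int_{\mathbb R^Q\setminus\Omega}g^2+\frac1{4\pi^2}\sum_{q=1}^Q\Delta_q^2\,(\Sigma^{-1})_{qq}.$$
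It is small under the two working hypotheses of [7]: the window contains the Gaussian, and the voxels resolve it.

**Corollary 1** *Let $b_{\max}\ge1$, $\Lambda\ge2$ and $\varepsilon,\delta\in(0,1/2]$. In an expected number of operations*
$$O(N)+2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(Q,\log\Lambda,\log N,b_{\max},1/\delta),$$
*one can compute $(\widehat a,\widehat b,\widehat g)$ such that, with probability at least $0.98$,*
$$J_{\rm d}(\widehat a,\widehat b,\widehat g)\le(1+\varepsilon)\big(J_{\rm d}(a,b,g)+b^2\,\mathrm{err}(g)\big)+\delta$$
*for all $a\in\mathbb R$, $b\in[0,b_{\max}]$ and $g\in\mathcal G_\Lambda$.*

*Proof* Let $y^a$ equal $y_n-a$ on voxel $n$ and vanish outside $\Omega$. Let $\Pi$ be the orthogonal projection onto functions which are constant on voxels and vanish outside $\Omega$. Then
$$\|y^a-bg\|^2=J_{\rm d}(a,b,g)+b^2\|g-\Pi g\|^2.\tag{6.1}$$
The Poincaré inequality on each voxel, together with $\|\partial_qg\|^2=(\Sigma^{-1})_{qq}/4$, gives $\|g-\Pi g\|^2\le\mathrm{err}(g)$.

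For fixed $(b,g)$, the optimal background $a^*$ satisfies $0\le-a^*\sqrt{N\Delta}\le b$. Another value $a$ increases $J_{\rm d}$ by $N\Delta(a-a^*)^2$. Restricting $a$ to the grid
$$\big\{-j\sqrt{\delta/(N\Delta)}\ :\ 0\le j\le\lceil b_{\max}/\sqrt\delta\rceil\big\}$$
therefore costs at most $\delta/4$.

On this grid, $\|y^a\|^2=1+N\Delta a^2=O(b_{\max}^2)$ is known. We tabulate the cumulative sums of $y_n^2$ once. The density proportional to $(y^a)^2$ can then be sampled by rejection from the weights $2y_n^2+2a^2$, with acceptance probability $1/2$.

For each grid point, apply Theorem 4.1(i) to $y^a/\|y^a\|$ with additive tolerance $\delta/(4\|y^a\|^2)$, and rescale the amplitude. Estimate the left side of (6.1) for all outputs within $\delta/8$, with overall probability $0.99$, and keep the best output. Only the call at the grid point with the smallest optimal cost needs to succeed. The additive errors total at most $(1+\varepsilon)\delta/4+\delta/4+\delta/4\le\delta$. Finally, (6.1) shows that the discrete cost of the output is at most its continuous cost. □

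## 7 Conclusion

Least-squares Gaussian fitting on $\mathbb R^Q$ admits global guarantees without any shape assumption on the data. A critical point with positive amplitude which explains $6/7$ of the energy is optimal, and this threshold is exact in every dimension. With access to the norm, values and samples of the data, the best fit in a prescribed range of widths can be approximated to any fixed accuracy in time polynomial in the dimension.

The certificate can be attached to existing solvers for the continuous cost. The running times, in contrast, are theoretical: their exponents have not been optimized, and no numerical study has been made. The results do not cover Poisson likelihoods or the joint fitting of several overlapping emitters. Lemma 3 makes little use of the Gaussian form of the target, and may be useful for these problems.
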